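# THE EQUALITY CONSTRAINTS THAT ALLOW A SMALL NONSMOOTH PENALTY TERM

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a local solution where the gradients of the equality constraints are independent, the Lagrangian plus an arbitrarily small multiple of the norm of the constraints is an exact penalty function. We determine all finite systems of $C^3$ equality constraints for which this holds, with a suitable multiplier, for every $C^2$ cost. After elimination of the regular constraints, they are the systems that agree, up to a $C^1$ change of variables and a negligible error, with the full set of quadratic equations of certain cones. These cones are the unions, in independent subspaces, of linear spaces and cones over smooth real quadrics, smooth rational normal scrolls and the Veronese surface. No second order sufficient condition is assumed. For $C^{1,1}$ costs, only regular systems with redundant equations remain.

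*AMS Classifications:* 90C30, 90C31, 49K40, 14P05.

*Key Words:* Exact penalty, degenerate constraints, restoration, sensitivity, varieties of minimal degree.

## 1.- Introduction

We study, near a feasible point $\bar x$, the problem

$$\min f(x)\ ;\ g(x)=0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$. The feasible set is denoted by $F$ and the Euclidean norm by $|\cdot|$. Given a norm $\|\cdot\|$ on $\mathbb R^p$, with dual norm $\|\cdot\|_*$, set

$$\mathcal L_r(x,\lambda):=f(x)+\lambda^tg(x)+r\|g(x)\|. \tag{1.1}$$

Bonnans [4] proved that if the data are $C^1$ and $\bar x$ is a local solution with a unique multiplier $\bar\lambda$, then $\mathcal L_r(\cdot,\lambda)$ is an exact penalty function whenever $r>\|\lambda-\bar\lambda\|_*$. His theorem also covers inequalities, under sign conditions on $\lambda$. The nonsmooth term can thus be made as small as we like, with no second order assumption. For equalities, uniqueness of the multiplier means independence of the gradients, which concerns the constraints alone. We ask *which other constraints allow an arbitrarily small nonsmooth term for every cost.*

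The earlier results that we know of are sufficient conditions, or concern a given cost. Han and Mangasarian [10] use a second order sufficient condition. Avakov, Arutyunov and Izmailov [1] give a sufficient condition for exactness under 2-regularity, which needs neither that condition nor the usual qualification. Dolgopolik [6] characterizes the least penalty parameter of a given problem, and notes in [7] that the choice of $\lambda$ in (1.1) affects only the size of this parameter.

We answer the question by a classification. Part of the answer comes from quadratic costs, which lead to the varieties on which nonnegative quadratic forms are sums of squares. These were determined by Blekherman, Smith and Velasco [3] and by Blekherman, Sinn and Velasco [2], whose result we use. Quadratic costs do not detect all obstructions, however. On $\mathbb R^4$, take the single constraint $ab=0$ and the cost

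$$f=a^2+b^2+2a(u^2+v^2)+2b(u^2-v^2)+(u^2+v^2)^2 .$$

We have $f+2|ab|\ge(|a|+|b|-u^2-v^2)^2$, so the origin is a solution and the ordinary penalty is exact. Every $\lambda\in[-2,2]$ makes the Hessian of the Lagrangian positive semidefinite. But $f=(a+b+u^2)^2-2ab$ when $v=0$, and $f=(a-b+v^2)^2+2ab$ when $u=0$. Hence $\mathcal L_r(\cdot,\lambda)$ has a local minimum at $0$ only if $r\ge\max(|\lambda-2|,|\lambda+2|)\ge2$.

Our main step shows that this phenomenon is general. The restoration operator, which in [4] is a tool of the proof, must exist in a weighted form. This excludes every real singular point of the projectivized tangent cone.

Section 2 contains the statement. Section 3 derives the restoration operator, and section 4 completes the proof. Section 5 gives a normal form and examples, and section 6 interprets the result through the value function.

## 2.- Main Result

From now on $g$ is of class $C^3$ and $g(\bar x)=0$. A cost $f$ is *admissible* if $\bar x$ is a local solution of (P). We call $\bar\lambda$ a *tight multiplier* if $\mathcal L_r(\cdot,\bar\lambda)$ has a local minimum at $\bar x$ for every $r>0$.

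A tight multiplier gives the full conclusion of [4]. Indeed, if $2\varepsilon:=r-\|\lambda-\bar\lambda\|_*>0$, then
$$\mathcal L_r(x,\lambda)\ge\mathcal L_\varepsilon(x,\bar\lambda)+\varepsilon\|g(x)\|.$$
So, on a small ball around $\bar x$, the minimizers of $\mathcal L_r(\cdot,\lambda)$ are exactly the solutions of (P) restricted to that ball.

Let $N:=\ker g'(\bar x)$. Let $W$ be the space of quadratic forms $h\mapsto\mu^tg''(\bar x)(h,h)$ on $N$, where $\mu^tg'(\bar x)=0$. Let $Z\subset N$ be their common zero set.

An *elementary cone* in a real vector space $V\neq\{0\}$ is, in suitable linear coordinates, one of the following:

1. the space $V$ itself;
2. the zero set of a nondegenerate indefinite quadratic form, with $\dim V\ge3$;
3. the matrices of rank at most one in the space $V$ of symmetric $3\times3$ matrices;
4. in $V=\mathbb R^{a_1+1}\times\dots\times\mathbb R^{a_k+1}$, with all $a_i\ge1$, the points for which the vectors $(x_{i,j-1},x_{i,j})\in\mathbb R^2$, $1\le i\le k$, $1\le j\le a_i$, all lie on one line through $0$.

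Types 3 and 4 are the cones over the Veronese surface and over the smooth rational normal scrolls. We call $Z$ a *model cone* if $N=V_1\oplus\dots\oplus V_s$ and $Z=\{0\}\cup Z_1\cup\dots\cup Z_s$, where $Z_i$ is an elementary cone in $V_i$.

**Theorem 1.** *Let $g$ be of class $C^3$. The following are equivalent.*

*(a) Every admissible $C^2$ cost has a tight multiplier.*

*(b) For every admissible $C^2$ cost and every $r>0$, there is $\lambda$ such that $\mathcal L_r(\cdot,\lambda)$ has a local minimum at $\bar x$.*

*(c) $Z$ is a model cone, $W$ contains every quadratic form on $N$ that vanishes on $Z$, and there is a restoration operator $\pi$, defined near $\bar x$, with*

$$g(\pi(x))=0,\qquad |x-\bar x|\,|\pi(x)-x|=O(\|g(x)\|). \tag{2.2}$$

*In that case, the tight multipliers of an admissible $C^2$ cost are exactly those $\lambda$ for which $f+\lambda^tg$ has, at $\bar x$, a zero gradient and a Hessian that is positive semidefinite on $N$.*

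The regular case corresponds to $W=\{0\}$ and $Z=N$. Estimates of type (2.2) are known to follow from 2-regularity, see Izmailov and Solodov [11]. Here (2.2) is a necessary condition, and 2-regularity need not hold.

We first remove the regular constraints. Take $\bar x=0$. After a linear change in $\mathbb R^p$, we have $g=(g^1,g^2)$, where $(g^1)'(0)$ is onto and $(g^2)'(0)=0$. Use as local $C^3$ coordinates $y:=g^1(x)$ and the orthogonal projection $z$ of $x$ on $N$. With $G(z):=g^2(0,z)$, we have near the origin, for any $C^1$ cost,

$$g(y,z)=\big(y,\,G(z)+o(|y|)\big),\qquad f(y,z)=f(0,z)+a^ty+o(|y|),$$

where $a:=\nabla_yf(0)$. Thus $\|g\|$ is comparable to $|y|+|G(z)|$, and $\operatorname{dist}(\cdot,F)$ is comparable to $|y|+\operatorname{dist}(z,G^{-1}(0))$. If $\mu$ is tight for $f(0,\cdot)$ and $G$, then $(-a,\mu)$ is tight for $f$ and $g$. In the other direction we restrict to $y=0$. The objects $W$ and $Z$ are unchanged. Hence each statement of the theorem holds for $g$ if and only if it holds for $G$.

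We may therefore work with $G:N\to\mathbb R^m$, where $G(0)=0$ and $G'(0)=0$, and with Euclidean norms. We write $x$ for the variable, normalize $f(0)=0$, and discard the trivial case $N=\{0\}$. Put

$$Q(x):=\tfrac12G''(0)(x,x),\qquad G_t(x):=t^{-2}G(tx),\qquad G_0:=Q.$$

Then $W=\{\mu^tQ\}$ and $Z=Q^{-1}(0)$. On bounded sets, $G_t\to Q$ in $C^2$ and $G_t-Q=O(t)$ as $t\to0$.

## 3.- Necessity of a Restoration Operator

Throughout this section we assume (b).

Our test costs are built as follows. Let $A:=\{1/2\le|x|\le2\}$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $A$ and equal to $1$ on the unit sphere. If $0<t_{k+1}<t_k/4$ and $u_k\to0$ in $C^2(A)$, then the terms of

$$\varphi(x):=\sum_kt_k^2\,(\chi u_k)(x/t_k) \tag{3.3}$$

have disjoint supports. The sum is $C^2$, and it vanishes at $0$ together with its first two derivatives.

Fix a unit vector $h\in Z$ and set $K:=\ker Q'(h)$. Let $D(h)$ be the set of limits of $G_{t_k}(h_k)/|G_{t_k}(h_k)|$, where $t_k\searrow0$, $|h_k|=1$, $h_k\to h$ and $G_{t_k}(h_k)\ne0$. Let $C(h)$ be the convex cone generated by $D(h)$ and $0$. We have $Q(h+sv)=sQ'(h)v+s^2Q(v)$. Letting first $t\to0$ and then $s\to0$ in $G_t(h+sv)$, we obtain

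$$\operatorname{Im}Q'(h)\subset C(h),\qquad Q(K)\subset C(h). \tag{3.4}$$

Note also that if $\nu^tQ'(h)=0$, then $w:=\nu^tQ$ satisfies $w(x+sh)=w(x)$ for all $x$ and $s$.

**Proposition 3.1.** The cone $C(h)$ is a linear subspace.

*Proof.* It suffices to show that any $\nu$ that is nonnegative on $C(h)$ vanishes on it. The closure of $C(h)$ is then a subspace, and a convex set contains the relative interior of its closure.

By (3.4), such a $\nu$ satisfies $\nu^tQ'(h)=0$, and $w:=\nu^tQ$ is nonnegative on $K$. Suppose that $\nu^td>0$ for some $d\in D(h)$. Take a sequence $(t_k,h_k)$ defining $d$, with $t_{k+1}<t_k/4$. Write $G_k:=G_{t_k}$ and $\gamma_k:=\nu^tG_k(h_k)$. For large $k$,

$$\gamma_k>0,\qquad \gamma_k\to0,\qquad |G_k(h_k)|=O(\gamma_k).$$

a) We claim that for each $\varepsilon>0$ and all large $k$,

$$w(x-h_k)\ge-\varepsilon|x-h_k|^2-\gamma_k/2\quad\text{whenever }x\in A,\ G_k(x)=0. \tag{3.5}$$

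Otherwise, along a subsequence, (3.5) fails at points $z_k\to z\in Z$. Set $v_k:=z_k-h_k\neq0$. The failure gives $\gamma_k=O(|v_k|^2)$ and, in the limit, $w(z-h)\le-\varepsilon|z-h|^2$. As $w(z-h)=w(z)=0$, we get $z=h$, so $v_k\to0$. Now

$$0=G_k(z_k)=G_k(h_k)+G_k'(h_k)v_k+O(|v_k|^2),$$

hence $G_k'(h_k)v_k=O(|v_k|^2)$. Any limit point $v$ of $v_k/|v_k|$ therefore belongs to $K$. It also satisfies $w(v)\le-\varepsilon$, which contradicts $w\ge0$ on $K$.

b) Let $a_k:=\nabla(\nu^tG_k)(h_k)$. Then $a_k\to0$, because $\nu^tQ'(h)=0$. Uniformly on $A$,

$$\nu^tG_k(x)=\gamma_k+a_k^t(x-h_k)+w(x-h_k)+o(1)|x-h_k|^2.$$

By (3.5), there are $\varepsilon_k\to0$ such that, for large $k$, the polynomial

$$p_k(x):=-\gamma_k/2-a_k^t(x-h_k)+\varepsilon_k|x-h_k|^2$$

is nonnegative at the zeros of $G_k$ in $A$. Since $p_k\to0$, we may choose $M_k\to+\infty$ with $u_k:=M_kp_k\to0$. Let $f$ be the sum (3.3) over large $k$. It is nonnegative on $F$, hence admissible, and

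$$f(t_kh_k)=-\tfrac12M_kt_k^2\gamma_k,\qquad |G(t_kh_k)|=O(t_k^2\gamma_k).$$

So for any $\lambda$ and $r$ we have $\mathcal L_r(t_kh_k,\lambda)<0$ for large $k$. This contradicts (b). ∎

So far only the existence of some penalty parameter has been used. The next step uses its smallness. As in the example of section 1, we build a cost that calls for different multipliers along different sequences.

**Proposition 3.2.** We have $D(h)\subset\operatorname{Im}Q'(h)$.

*Proof.* Otherwise there are $d_0\in D(h)$ and $\mu$ with $\mu^tQ'(h)=0$ and $\mu^td_0=-1$. By Proposition 3.1,

$$d_0+\sum_{j=1}^lc_jd_j=0\quad\text{for some }c_j\ge0,\ d_j\in D(h). \tag{3.6}$$

By interlacing, choose $(t_k,h_k)$, with $t_{k+1}<t_k/4$, whose subsequence $k\equiv j\pmod{l+1}$ defines $d_j$ for each $j=0,\dots,l$. Write $G_k:=G_{t_k}$. Set $\mu_k:=\mu$ if $k\equiv0$, and $\mu_k:=0$ otherwise.

Let $P(x):=M(|x|^2-(h^tx)^2)$. As $\mu^tQ$ is invariant under translation along $h$, the form $P-\mu^tQ$ is positive semidefinite for $M$ large. Define

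$$\psi_k(x):=(P-\mu_k^tQ)(x-h_k)+\mu_k^tG_k(x).$$

This function is nonnegative at the zeros of $G_k$, and $\psi_k(h_k)=\mu_k^tG_k(h_k)$. Since $(P-\mu_k^tQ)(x-h)=(P-\mu_k^tQ)(x)$, we have $u_k:=\psi_k-P\to0$ in $C^2(A)$.

Put $f:=P+\varphi$, with $\varphi$ given by (3.3). For $x\in A$,

$$t_k^{-2}f(t_kx)=(1-\chi(x))P(x)+\chi(x)\psi_k(x),$$

and $f=P$ outside the sets $t_kA$. Hence $f$ is an admissible $C^2$ cost, and $f(t_kh_k)=\mu_k^tG(t_kh_k)$.

Suppose that $\mathcal L_r(\cdot,\lambda)$ has a local minimum at $0$. Evaluate it at $t_kh_k$, divide by $|G(t_kh_k)|$ and pass to the limit in each residue class. This gives

$$(\lambda+\mu)^td_0\ge-r,\qquad\lambda^td_j\ge-r,\quad j=1,\dots,l.$$

With (3.6) we get $-1\ge-r(1+\sum_jc_j)$. So no $\lambda$ exists for small $r$, contrary to (b). ∎

**Proposition 3.3.** There is $c>0$ such that, for all small $t\ge0$,

$$\operatorname{dist}(x,G_t^{-1}(0))\le c\,|G_t(x)|\quad\text{whenever }|x|=1. \tag{3.7}$$

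In particular (2.2) holds. Moreover, near each $h\in Z\setminus\{0\}$, the set $Z$ is an analytic manifold of dimension $\dim\ker Q'(h)$.

*Proof.* Let $h\in Z$ be a unit vector, and let $\Pi_h$ be the orthogonal projection on $\operatorname{Im}Q'(h)$. By Proposition 3.2,

$$|G_t(x)|\le2|\Pi_hG_t(x)| \tag{3.8}$$

for $x$ near $h$ and small $t>0$. By continuity this also holds for $t=0$. Near $h$, the zeros of $G_t$ are therefore those of $\Pi_hG_t$.

The map $\Pi_hQ$ is a submersion at $h$ into $\operatorname{Im}Q'(h)$, which gives the last assertion. Since $\Pi_hG_t\to\Pi_hQ$ in $C^1$, the inverse function theorem gives (3.7) near $h$, uniformly in $t$. Near a unit vector outside $Z$, (3.7) holds because $|G_t|$ stays away from zero and $G_t(0)=0$. Compactness of the sphere yields (3.7).

Rescaling gives $|x|\operatorname{dist}(x,F)\le c|G(x)|$ near $0$, and we take for $\pi(x)$ a nearest point of $F$. ∎

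## 4.- Proof of the Main Result

We begin with a sufficient condition. Its proof adapts the restoration argument of [4] to the weighted estimate, in the spirit of [1].

**Proposition 4.1.** Assume (2.2). If $f$ is an admissible $C^2$ cost, and $f+\mu^tG$ has a zero gradient and a positive semidefinite Hessian at $0$, then $\mu$ is tight.

*Proof.* Replacing $f$ by $f+\mu^tG$, we may take $\mu=0$. Suppose that $f(x_k)<-r|G(x_k)|$ for some $r>0$ and some $x_k\to0$. With $t_k:=|x_k|$, we may assume that $x_k/t_k\to h$. Dividing by $t_k^2$ gives
$$\tfrac12f''(0)(h,h)\le-r|Q(h)|.$$
Hence $Q(h)=0$ and $f''(0)h=0$.

By (2.2), $|\pi(x_k)-x_k|=O(|G(x_k)|/t_k)=o(t_k)$. It follows that $\nabla f=o(t_k)$ on the segment from $x_k$ to $\pi(x_k)$. For large $k$ we obtain

$$0\le f(\pi(x_k))\le f(x_k)+o(|G(x_k)|)<0,$$

a contradiction. ∎

**Proposition 4.2.** Assume (b). Then $Z$ spans $N$, and every quadratic form nonnegative on $Z$ is the sum of a positive semidefinite form and an element of $W$. Every quadratic form vanishing on $Z$ belongs to $W$.

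*Proof.* For $x\in F$ we have $Q(x)=O(|x|^3)$. By (3.7) with $t=0$, this gives $\operatorname{dist}(x,Z)=O(|x|^2)$ on $F$.

If a linear form $\ell\ne0$ vanished on $Z$, the cost $\ell+M|x|^2$ would be admissible for $M$ large. But then $\mathcal L_r=\ell+O(|x|^2)$ has no local minimum at $0$. So $Z$ spans $N$. Consequently $W$ meets the cone $S_+$ of positive semidefinite forms only at $0$, and $S_++W$ is closed.

If $q\ge0$ on $Z$, then $q+M|x|^3$ is an admissible $C^2$ cost for $M$ large. By (b) and homogeneity, for each $r>0$ there is $\lambda$ with $q+\lambda^tQ+r|Q|\ge0$. Thus $q$ lies in the closure of $S_++W$, hence in $S_++W$. If $q$ vanishes on $Z$, so does its semidefinite part, which is then zero. ∎

We now need two facts from algebraic geometry. An irreducible projective variety has *minimal degree* if its degree is one more than its codimension in its span.

**(A)** ([2, Corollary 3.2] with [8, Theorem 0.4].) Let $X$ be a proper algebraic subset of complex projective space, defined over $\mathbb R$, with Zariski dense real points. Then the following are equivalent:

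- every real quadratic form nonnegative on $X(\mathbb R)$ is a sum of squares of linear forms modulo the ideal of $X$;
- the irreducible components $X_1,\dots,X_s$ have minimal degree and can be ordered so that, for all $i<s$,

$$(X_1\cup\dots\cup X_i)\cap X_{i+1}=\operatorname{span}(X_1\cup\dots\cup X_i)\cap\operatorname{span}X_{i+1}. \tag{4.9}$$

**(B)** (Del Pezzo and Bertini, see [9].) A variety of minimal degree is smooth or is a cone over a smooth one. The smooth ones are the linear spaces, the smooth quadrics, the Veronese surface and the smooth rational normal scrolls, curves included. They are linearly normal, and their ideals in their spans are generated by quadrics.

**Proposition 4.3.** If (b) holds, then $Z$ is a model cone.

*Proof.* Assume $Z\ne N$, and let $X$ be the complex Zariski closure of the projectivization of $Z$. Its real points are those of $Z$, and they are dense in each component. So each component is defined over $\mathbb R$. By Proposition 4.2, fact (A) applies.

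a) Every real point of $X$ is smooth. Indeed, let $h\in Z\setminus\{0\}$. By Proposition 3.3, the complex cone over $X$ has dimension at least $\dim\ker Q'(h)$ at $h$. Its Zariski tangent space has at most that dimension, since $Q$ vanishes on it.

In particular, no real point lies on two components. The right side of (4.9) is a linear space defined over $\mathbb R$, so it has a real point unless it is empty. It is therefore empty, and the real spans $V_i$ of the components form a direct sum, equal to $N$.

If some $X_i$ were singular, by (B) its singular locus would be its vertex. This is a linear space defined over $\mathbb R$, so it would contain a real point. Hence every $X_i$ is smooth.

b) It remains to identify the real forms. Linear spaces and quadrics give types 1 and 2. In the other cases we use the standard fact that, as $X_i$ has a real point, every divisor class fixed by conjugation comes from a real line bundle. The hyperplane class $H$ and the canonical class are fixed, and the Picard group is torsion free.

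For the Veronese surface, $H=2R$, so $R$ is fixed. It gives a real isomorphism with $\mathbb P^2$ under which $H$ becomes $\mathcal O(2)$. This is type 3.

For a scroll of dimension $k$ and degree $d\ge3$, the canonical class is $-kH+(d-2)R$, where $R$ is the class of a ruling. So $R$ is fixed, and the ruling is a real morphism onto $\mathbb P^1$. The direct image of $\mathcal O(H)$ splits over $\mathbb R$ as a sum of line bundles $\mathcal O(a_j)$ with $a_j\ge1$. Their monomial sections are real coordinates of type 4. ∎

*Proof of Theorem 1.* Clearly (a) implies (b). By Propositions 3.3, 4.2 and 4.3, (b) implies (c).

Assume (c), and let $f$ be an admissible $C^2$ cost. For $h\in Z$ we have $G(th)=O(|t|^3)$, so $\pi(th)=th+O(t^2)$. Since $f(\pi(th))\ge0$ for small $t$ of both signs, $f'(0)h=0$. As $Z$ spans $N$, we get $f'(0)=0$, and then $f''(0)(h,h)\ge0$ on $Z$.

By (A), or trivially if $Z=N$, this form is positive semidefinite up to a form vanishing on $Z$. The latter belongs to $W$. So some $f+\mu^tG$ has a positive semidefinite Hessian. By Proposition 4.1, every such $\mu$ is tight. This proves (a).

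Conversely, if $\mu$ is tight, then $f'(0)=0$ and $\frac12f''(0)(h,h)+\mu^tQ(h)\ge-r|Q(h)|$ for all $h$ and all $r>0$. Letting $r\to0$ proves the last assertion. ∎

## 5.- Normal Form and Examples

**Proposition 5.1.** Let $g$ be a homogeneous quadratic map and $\bar x=0$. Then (a) holds if and only if $Z$ is a model cone and the components of $g$ span the quadratic forms vanishing on $Z$. Otherwise (b) fails for a $C^\infty$ cost.

*Proof.* Here $G=Q$. Under the stated conditions, $W$ is spanned by the quadrics of each $Z_i$ in $V_i$ and by the products of coordinates of distinct $V_i$. By (B), the rank of $Q'(h)$ equals the codimension of the manifold $Z$ at each $h\in Z\setminus\{0\}$. So $Z$ coincides near $h$ with $\{\Pi_hQ=0\}$, and (2.2) follows as in Proposition 3.3.

For the last assertion, we check that the necessity proof can use only $C^\infty$ costs. The $u_k$ of section 3 are now polynomials of degree at most two that do not depend on $t_k$. Take $t_k=8^{-k}$, and thin out the $h_k$ so that $u_k\to0$ faster than every power of $t_k$. Then (3.3) is $C^\infty$. In Proposition 4.2, the costs $\ell$ and $q$ themselves are admissible. ∎

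For example, at the origin:

- The $2\times2$ minors of an $a\times b$ matrix satisfy (a) if and only if $\min(a,b)\le2$.
- The $2\times2$ minors of a symmetric $a\times a$ matrix satisfy (a) if and only if $a\le3$.
- The constraints $x_ix_j=0$, where $ij$ runs over the edges of a graph, satisfy (a) if and only if the maximal independent sets are pairwise disjoint. This means that the graph is complete multipartite. Thus $x_1x_2=0$ satisfies (a) in $\mathbb R^2$ but not in $\mathbb R^3$.

For general $G$, condition (2.2) is a real restriction. It fails for $(x_1x_2,\ x_1x_3,\ x_2x_3+x_1^3)$, although it holds for the quadratic part. It says precisely that the higher order terms can be removed.

**Proposition 5.2.** Assume the first two conditions in (c). Then (2.2) holds if and only if there is a local $C^1$ diffeomorphism $\Phi$ of $N$, with $\Phi(0)=0$ and $\Phi'(0)$ the identity, such that

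$$G(\Phi(x))=Q(x)+o(|Q(x)|)\quad\text{as }x\to0.$$

*Proof.* By Proposition 5.1 and Theorem 1, $Q$ satisfies (2.2). Such a $\Phi$ transports this estimate to $G$.

Conversely, assume (2.2), so that section 3 applies. Let $\Sigma$ be the compact manifold of unit vectors of $Z$. The rank of $Q'(h)$ is locally constant on $\Sigma$, and $(t,x)\mapsto G_t(x)$ is $C^1$. The implicit function theorem gives, for $h\in\Sigma$ and small $t$, a unique small $\sigma(t,h)\perp\ker Q'(h)$ with
$$\Pi_hG_t(h+\sigma(t,h))=0.$$
The map $\sigma$ is $C^1$ and $\sigma(0,\cdot)=0$. By (3.8) and compactness, $G_t(h+\sigma(t,h))=0$.

Extend $\sigma$ to all unit vectors $h$ by a tubular neighborhood and a cutoff, keeping $\sigma(0,\cdot)=0$. Set $\Phi(th):=t(h+\sigma(t,h))$ for $t\ge0$. Then $\Phi$ is $C^1$ and $\Phi'(0)$ is the identity. The map $G\circ\Phi-Q$ vanishes on $Z$, and its derivative is $o(|x|)$. It is therefore $o(|x|\operatorname{dist}(x,Z))$, which is $o(|Q(x)|)$ by (3.7). ∎

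We call the constraints *redundant* if $G\equiv0$ near $0$, that is, if a subfamily with independent gradients already defines $F$ near $\bar x$.

**Proposition 5.3.** (i) If $g'(\bar x)$ has rank $p-1$, then (a) holds if and only if the constraints are redundant or $Q$ is a nondegenerate indefinite form.

(ii) In any rank, (b) holds for all admissible $C^{1,1}$ costs if and only if the constraints are redundant.

*Proof.* Redundant constraints are covered by [4]. If (b) holds and $Q=0$, then Proposition 3.2 makes every $D(h)$ empty, so $G\equiv0$ near $0$.

(i) Let $Q\neq0$ and assume (a). Then $Q$ is indefinite, since $Z$ spans $N$. If a unit vector $h$ had $Q'(h)=0$, then (3.4) and Proposition 3.2 would give $Q(N)=\{0\}$. So $Q$ is nondegenerate. Conversely, for a nondegenerate indefinite form, $Z$ is of type 2 or a pair of lines, and $Q$ spans the forms vanishing on it. Also (3.8) is trivial, so (2.2) holds.

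(ii) For any $\mu$, the cost $\sin(\log|x|)\,\mu^tG(x)$ is $C^{1,1}$ and vanishes on $F$. Apply (b) to it, and rescale along radii where the sine equals $\pm1$. For each $r>0$ we get $\lambda_r$ with

$$|\mu^tQ|\le\lambda_r^tQ+r|Q|.$$

Since $W\cap S_+=\{0\}$, this forces $\lambda_r^tQ\to0$ as $r\to0$, and hence $\mu^tQ=0$. Thus $Q=0$. ∎

Theorem 1 does not extend to analytic costs. On $x_1x_2=0$ in $\mathbb R^3$, nonnegative analytic germs are sums of squares modulo $x_1x_2$ (Ruiz [13]), and this provides a tight multiplier.

The list is also specific to equalities. Add $x\ge0$ to the constraints of any graph, and let $0$ be a local solution for a $C^2$ cost $f$. For $M$ large, $f+M\sum x_ix_j$ is strictly concave near $0$ along $e_i-e_j$ for each edge $ij$. As in the argument of Motzkin and Straus [12], its minimizers over a small simplex $\{x\ge0,\ \sum x_i\le\alpha\}$ are then feasible. So $0$ minimizes it locally over $x\ge0$, and [4] gives an arbitrarily small nonsmooth term, whatever the graph.

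## 6.- Relation with the Value Function

Exactness corresponds to lower estimates of the optimal value, see Burke [5] and [4, section 5]. Set

$$v_\alpha(u):=\inf\{f(x)\ ;\ g(x)=u,\ |x-\bar x|\le\alpha\}.$$

**Theorem 2.** *Let $g$ be of class $C^3$. Condition (c) holds if and only if, for every $C^2$ cost for which $\bar x$ is a strict local solution and all small $\alpha>0$, there is $\bar\lambda$ such that*

$$v_\alpha(u)\ge f(\bar x)-\bar\lambda^tu-o(\|u\|)\quad\text{as }u\to0. \tag{6.10}$$

*Proof.* Let $\bar x$ be the only solution in the ball of radius $\alpha$. Then (6.10) is equivalent to tightness of $\bar\lambda$. One direction follows from $f(x)\ge v_\alpha(g(x))$. For the other, let $u_k\to0$ violate (6.10). The corresponding minimizers converge to $\bar x$, by compactness and uniqueness, and they contradict tightness. So (c) implies the stated property.

If (c) fails, there are an admissible $C^2$ cost $f$ and $r>0$ such that no $\mathcal L_r(\cdot,\lambda)$ has a local minimum at $\bar x$. Let $(\lambda_i)$ be dense in $\mathbb R^p$. Choose $x_k\to\bar x$ with $\mathcal L_r(x_k,\lambda_{i(k)})<f(\bar x)$, each index $i$ occurring infinitely often. We may assume that $g(x_k)\ne0$ for all $k$.

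A sum of bump functions with small coefficients gives a smooth $\omega$, zero at $\bar x$ and positive elsewhere, with $\omega(x_k)\le\frac r2\|g(x_k)\|$. For the cost $f+\omega$, the point $\bar x$ is a strict local solution, and no $\mathcal L_{r/2}(\cdot,\lambda_i)$ has a local minimum at $\bar x$. By density of the $\lambda_i$, this cost has no tight multiplier, so (6.10) fails. ∎

## References

[1] Avakov, E.R., Arutyunov, A.V., Izmailov, A.F., Exact Penalties for Optimization Problems with 2-Regular Equality Constraints, *Zh. Vychisl. Mat. Mat. Fiz.* **48**, (2008), 365-372.

[2] Blekherman, G., Sinn, R., Velasco, M., Do Sums of Squares Dream of Free Resolutions?, *SIAM J. Appl. Algebra Geom.* **1**, (2017), 175-199. Numbering as in arXiv:1607.03551.

[3] Blekherman, G., Smith, G.G., Velasco, M., Sums of Squares and Varieties of Minimal Degree, *J. Amer. Math. Soc.* **29**, (2016), 893-913.

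[4] Bonnans, J.F., Exact Penalization with a Small Nonsmooth Term, *Rev. Mat. Apl.* **17**, (1996), 37-45.

[5] Burke, J., Calmness and Exact Penalization, *SIAM J. Control Opt.* **29**, (1991), 493-497.

[6] Dolgopolik, M.V., A Unifying Theory of Exactness of Linear Penalty Functions, *Optimization* **65**, (2016), 1167-1202.

[7] Dolgopolik, M.V., Existence of Augmented Lagrange Multipliers: Reduction to Exact Penalty Functions and Localization Principle, *Math. Programming* **166**, (2017), 297-326.

[8] Eisenbud, D., Green, M., Hulek, K., Popescu, S., Small Schemes and Varieties of Minimal Degree, *Amer. J. Math.* **128**, (2006), 1363-1389.

[9] Eisenbud, D., Harris, J., On Varieties of Minimal Degree (A Centennial Account), *Proc. Sympos. Pure Math.* **46**, Part 1, (1987), 3-13.

[10] Han, S.P., Mangasarian, O.L., Exact Penalty Functions in Nonlinear Programming, *Math. Programming* **17**, (1979), 251-269.

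[11] Izmailov, A.F., Solodov, M.V., Error Bounds for 2-Regular Mappings with Lipschitzian Derivatives and Their Applications, *Math. Programming* **89**, (2001), 413-435.

[12] Motzkin, T.S., Straus, E.G., Maxima for Graphs and a New Proof of a Theorem of Turán, *Canad. J. Math.* **17**, (1965), 533-540.

[13] Ruiz, J.M., Sums of Two Squares in Analytic Rings, *Math. Z.* **230**, (1999), 317-328.
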